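# The Bit Complexity of Federated Linear Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated generalized canonical correlation analysis (GCCA), $I$ nodes each hold one view of $J$ entities and seek a common $K$-dimensional representation by exchanging bits with a server. For the linear maximum-variance (MAX-VAR) formulation, Shrestha and Fu showed that a quantized alternating method approaches a *neighborhood* of the global optimum at the rate of orthogonal iteration. This paper determines the cost of reaching any accuracy $\varepsilon$. Let $\Delta$ be the relative eigengap. We give an algorithm, quantized in both directions, that converges to the *exact* optimum at the accelerated rate. When the initial angle is bounded away from $\pi/2$ and the $K$th eigenvalue is of order $I$, it uses $O(JK\Delta^{-1/2}\log(1/\varepsilon))$ bits per link, plus a term independent of $J$. We then prove that *every* randomized interactive protocol needs $\Omega(JK\Delta^{-1/2}\log(1/\varepsilon))$ bits once $J$ exceeds a fixed polynomial in $K/(\varepsilon\Delta)$. The bounds match for every fixed $I\ge2$. The same proof shows that two machines need $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits to minimize a $d$-dimensional quadratic with condition number $\kappa$, for large $d$.

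## I. Introduction

GCCA extracts the information shared by several views of the same entities. Under the linear MAX-VAR criterion, the solution is the principal eigenspace of a sum of projectors, one for each view [2]. If the views cannot leave their owners, this eigenspace must be computed by communication.

Shrestha and Fu [1] proposed `CuteMaxVar` for this task. It combines alternating minimization with quantization and error feedback. Their global optimality result [1, Theorem 3] bounds the distance to the optimum by a geometrically decaying term plus a constant.

**The Accuracy–Overhead Challenge.** That result leaves three questions. Can the constant be removed without raising the bit rate? Can the method be accelerated under equally coarse quantization? Could a protocol of an entirely different kind use far fewer bits?

The second question is delicate because momentum amplifies noise. The accelerated power method tolerates perturbations of relative size $O(\Delta\varepsilon)$, and this cannot be relaxed for arbitrary perturbations [5]. The third is beyond the reach of oracle lower bounds, since a node may transmit any function of its view.

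**Contributions.** We answer all three questions for linear GCCA.

- **Exact Accelerated Convergence.** We propose `ShapedMaxVar`, which uses fourth-order error feedback to keep the amplification of quantization noise independent of $\Delta$. It has no error floor and no failure probability (Theorem 1).
- **A Matching Lower Bound.** We prove that the dependence on $J$, $K$, $\Delta$ and $\varepsilon$ is optimal in high dimension (Theorem 2). Messages, local computation and the number of rounds are unrestricted, and the downlink is free.

The table compares the guarantees when the $K$th eigenvalue is of order $I$ and the initial angle is bounded away from $\pi/2$.

| Result | Bits for accuracy $\varepsilon$ |
|---|---|
| `CuteMaxVar` [1] | only a neighborhood is guaranteed |
| Quantized Riemannian descent [6], $K=1$ | $O(J\Delta^{-1}\log\frac I\Delta\log\frac1\varepsilon)$ per link |
| Method of [5], rounded to its noise tolerance | $O(JK\Delta^{-1/2}\log\frac1{\Delta\varepsilon}\log\frac1\varepsilon)$ per link |
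| Theorem 1, $J\ge K\log\frac1\varepsilon$ | $O(JK\Delta^{-1/2}\log\frac1\varepsilon)$ per link |
| Theorem 2, any protocol, large $J$ | $\Omega(JK\Delta^{-1/2}\log\frac1\varepsilon)$ in total |

**Related Work.** Noisy and accelerated power methods are studied in [3]–[5]. Accelerated rates under quantization are known for strongly convex minimization [7], [15]. Our algorithm borrows noise shaping from sigma-delta conversion and recursive filtering [8], [21], and its compressor is a variant of QSGD [9].

Unconditional bounds of order $d\log(1/\varepsilon)$ for distributed quadratic minimization go back to Tsitsiklis and Luo [10], with multi-machine versions in [11], [12]. Korhonen and Alistarh [11] leave the dependence on the condition number open. The bound quadratic in $d$ in [13] concerns linear systems without a conditioning promise. Bounds that grow with the condition number or inverse gap are known for restricted algorithm classes [14], [15] and for matrix-vector queries [16]–[18]. To our knowledge, the factor $\Delta^{-1/2}$, or $\sqrt\kappa$, has not been shown necessary for arbitrary protocols before.

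Our lower bound uses the conditional-mean martingales and "cleanup" messages that Girish, Sinha, Tal and Wu [19] developed to study Fourier growth. The new steps are a nilpotent decomposition of the product of these martingales, and a determinant inequality that exploits it.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $\mathrm{Id}$ is the identity. For a sequence that vanishes at negative indices, $(\nabla D)_t=D_t-D_{t-1}$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

## II. Background

### A. Linear GCCA under the MAX-VAR Criterion

Node $i$ holds $X_i\in\mathbb R^{J\times N_i}$. The problem is
$$
\min_{\{Q_i\},\ G^\top G=\mathrm{Id}}\ \sum_{i=1}^I\tfrac12\|X_iQ_i-G\|_F^2,\qquad G\in\mathbb R^{J\times K}.
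$$
Let $P_i=X_iX_i^\dagger$ and $P=\sum_iP_i$, with eigenvalues $I\ge\lambda_1\ge\dots\ge\lambda_J\ge0$. Let $U_1$ contain the first $K$ eigenvectors and $U_2$ the others. When $\lambda_K>\lambda_{K+1}$, the optimal $G$ are the orthonormal bases of the range of $U_1$. Each node then finds $Q_i=X_i^\dagger G$ locally. For orthonormal $G$, put
$$
\operatorname{dist}(G)=\|U_2^\top G\|\ \le\ \tan(G)=\|U_2^\top G(U_1^\top G)^{-1}\|.
$$

### B. The Federated Setting

The server holds no data, sees all messages, and outputs $G$. It decides who sends the next bit. A node's bit may be any measurable function of its view, the messages it has seen, and random coins. Cost is the worst-case number of bits.

For comparison, [1, Theorem 3] states that the $r$th iterate of `CuteMaxVar` satisfies
$$
\operatorname{dist}(G^{(r)})\le\tan(G^{(0)})\Big(\frac{\lambda_{K+1}}{\lambda_K}\Big)^r+O\Big(\frac{\lambda_K}{\lambda_K-\lambda_{K+1}}\Big),
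\tag{1}
$$
with a bound on the failure probability that carries a factor $r$.

**Assumption 1.** All parties know $\beta>0$, $\Delta\in(0,1]$, $\tau_0\ge1$ and an orthonormal $G^{(0)}$ such that
$$
\lambda_{K+1}\le\beta,\qquad\lambda_K\ge(1+\Delta)\beta,\qquad\tan(G^{(0)})\le\tau_0.
$$

These are the gap and initialization conditions of [1], except that numerical bounds must be known in order to tune the momentum. We write $\chi=2I/\beta\ge2$.

## III. Proposed Approach

### A. An Accelerated Iteration

The algorithm runs in stages. A stage starts from a public orthonormal $G$ and a bound $\tau\ge\tan(G)$. The server sets $Z_0=W_{-1}=G$ and iterates
$$
W_t=\frac1\beta\sum_{i=1}^I\widehat M_{i,t},\qquad Z_{t+1}=2W_t-W_{t-1},
\tag{2}
$$
where $\widehat M_{i,t}$ is a quantized version of $P_iZ_t$. Without quantization, this is subspace iteration with Nesterov-type extrapolation.

### B. Reducing Communication Cost

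Let $\mathcal C_\eta$ be a compressor with $\|\mathcal C_\eta(Y)-Y\|\le\eta$. Each sender stores its last four quantization errors $D_{i,t}$, where $i=0$ denotes the server and $D_{i,t}=0$ for $t<0$. Its feedback term is
$$
\phi_{i,t}=-4D_{i,t-1}+6D_{i,t-2}-4D_{i,t-3}+D_{i,t-4}.
$$

Let $\widehat Z_t$ be the decoded broadcast, with $\widehat Z_{-1}=G$. Messages in round $t$ are normalized by, and predicted from, those of the previous round:
$$
S_t=(\widehat Z_{t-1}^\top\widehat Z_{t-1})^{1/2},\qquad F_{0,t}=\widehat Z_{t-1}S_t^{-1},\qquad F_{i,t}=\widehat M_{i,t-1}S_t^{-1}.
$$
Both ends of link $i$ can compute $S_t$, $F_{0,t}$ and $F_{i,t}$.

*1) Server Operations.* The server forms $Y_{0,t}=Z_t+\phi_{0,t}$ and broadcasts
$$
\Theta_t=\mathcal C_\eta(F_{0,t}^\top Y_{0,t}S_t^{-1}),\qquad R_{0,t}=\mathcal C_\eta(Y_{0,t}S_t^{-1}-F_{0,t}\Theta_t).
$$
Everyone decodes $\widehat Z_t=(F_{0,t}\Theta_t+R_{0,t})S_t$. The server stores $D_{0,t}=\widehat Z_t-Y_{0,t}$.

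*2) Node Operations.* Node $i$ computes $P_i\widehat Z_t$ by least squares, forms $Y_{i,t}=P_i\widehat Z_t+\phi_{i,t}$, and sends
$$
R_{i,t}=\mathcal C_\eta(Y_{i,t}S_t^{-1}-F_{i,t}\Theta_t).
$$
Both ends decode $\widehat M_{i,t}=(F_{i,t}\Theta_t+R_{i,t})S_t$. The node stores $D_{i,t}=\widehat M_{i,t}-Y_{i,t}$.

By construction, for every $v\in\mathbb R^K$,
$$
\widehat Z_t=Z_t+(\nabla^4D_0)_t,\qquad\widehat M_{i,t}=P_i\widehat Z_t+(\nabla^4D_i)_t,\qquad\|D_{i,t}v\|\le\eta\|\widehat Z_{t-1}v\|.
\tag{3}
$$
All noise therefore enters as a fourth difference. This suppresses the slowly varying errors that momentum amplifies.

### C. Choice of Compressor

For $Y\in\mathbb R^{a\times K}$ with $a\ge K$, round each entry independently and without bias to an adjacent multiple of $h=c\eta/\sqrt a$. Redraw until the spectral error is at most $\eta$. Send the resulting integers in a signed Elias code.

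**Fact 1.** For small enough $c$, this takes at most two draws on average and always uses $O(aK\log(2+\|Y\|/\eta))$ bits.

*Proof.* An $a\times K$ matrix with independent centered entries bounded by $h$ has expected norm at most $Ch(\sqrt a+\sqrt K)$ [20, Section 4.4]. This is at most $\eta/2$, so each draw is accepted with probability at least $1/2$. The accepted integers have mean square at most $(\|Y\|+\eta)^2/(c\eta)^2$. An integer $k$ costs $O(\log(2+k^2))$ bits, and Jensen's inequality gives the claim. ∎

### D. The `ShapedMaxVar` Algorithm

Let $C_1$ be a sufficiently large universal constant. Start with $G=G^{(0)}$, $\tau=\tau_0$ and $\widehat M_{i,-1}=0$. For stages $r=1,2,\dots$:

1. Set $N=\lceil10\log(2+\tau)/\sqrt\Delta\rceil$ and $\eta=\chi^{-C_1}\min\{\tau,1/\tau\}$.
2. Set $Z_0=W_{-1}=\widehat Z_{-1}=G$ and clear the error memories.
3. For $t=0,\dots,N$, perform the server operations, the node operations and update (2).
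4. Set $G=G^{(r)}=F_{0,N+1}$ and $\widehat M_{i,-1}=F_{i,N+1}$. Replace $\tau$ by $\min\{\tau,1\}/2$.

## IV. Convergence and Complexity Analysis

### A. Global Optimality and Accelerated Rate

**Lemma 1 (One Stage).** Under Assumption 1, a stage that starts with $\tan(G)\le\tau$ is well defined and ends with $\tan(G)\le\min\{\tau,1\}/2$. Each round costs $O(JK\log(\chi\tau_0))$ bits per link in the first stage, and $O(JK\log\chi+K^2\log(1/\tau))$ in later stages.

The proof is in Appendix A. Stage $r+1$ has $\tau=2^{-r}$ for $r\ge1$, so summing over stages gives the following.

**Theorem 1 (Exact Accelerated Convergence).** Under Assumption 1, every run of `ShapedMaxVar` satisfies $\operatorname{dist}(G^{(r)})\le2^{-r}$ for all $r\ge1$. Accuracy $\varepsilon\le1/2$ takes $O(\Delta^{-1/2}\log(\tau_0/\varepsilon))$ rounds. The number of bits on each link, in both directions, is
$$
O\!\left(\frac{JK}{\sqrt\Delta}\Big[\log(2\tau_0)\log(\chi\tau_0)+\log\chi\,\log\frac1\varepsilon\Big]+\frac{K^2}{\sqrt\Delta}\log^2\frac1\varepsilon\right).
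$$

Compared with (1), the additive constant is gone and the number of rounds scales as $\Delta^{-1/2}$ instead of $\Delta^{-1}$. Appendix A also covers inexact local least-squares solutions.

### B. A Lower Bound for All Protocols

**Theorem 2 (Communication Lower Bound).** There are universal constants $c_\star,C_\star>0$ with the following property. Let
$$
I\ge2,\qquad K\ge1,\qquad0<\Delta\le\tfrac1{400},\qquad0<\varepsilon\le\tfrac1{10},\qquad J\ge\Big(\frac K{\varepsilon\Delta}\Big)^{C_\star}.
$$
Suppose a protocol returns $G$ with $\operatorname{dist}(G)\le\varepsilon$, with probability at least $2/3$, on every input satisfying Assumption 1 with $\beta=I/(1+\Delta)$ and $\tau_0=2$. Then its total uplink cost is at least
$$
c_\star\,\frac{JK}{\sqrt\Delta}\,\log\frac1\varepsilon\quad\text{bits}.
$$

On these inputs $\chi\le4$, so Theorems 1 and 2 match.

**Corollary 1.** For each fixed $I\ge2$, the bit complexity of the problem in Theorem 2 is $\Theta(JK\Delta^{-1/2}\log(1/\varepsilon))$.

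Some lower limit on $J$ is necessary, because a node can send a sufficiently accurate copy of $P_i$ in $O(J^2\log(J/(\varepsilon\Delta)))$ bits. We have not optimized $C_\star$.

The proof also yields the condition-number dependence asked about in [11], for two machines.

**Corollary 2.** Let $\kappa\ge64$, $\varepsilon\le1/10$ and $d\ge(\kappa/\varepsilon)^C$. Two nodes hold convex quadratics on $\mathbb R^d$ whose sum is strongly convex, with condition number at most $\kappa$ and minimizer $z^\star$. Finding $\hat z$ with $\|\hat z-z^\star\|\le\varepsilon\|z^\star\|$, with probability at least $2/3$, requires $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits in the worst case.

Theorem 2 and Corollary 2 are proved in Appendix B from the next two lemmas. Let Alice and Bob hold independent Haar-distributed orthogonal $m\times m$ matrices $U$ and $V$. Let $E$ consist of the first $K$ columns of $\mathrm{Id}$, and put $U'=(\mathrm{Id}-EE^\top)U$.

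**Definition 1.** A square matrix $T$ is *$\xi$-split* if there are nilpotent matrices $L,H$ with
$$
\|T-L-H\|_F+\|HL\|_F+|\operatorname{Tr}(HL)|\le\xi.
$$

For such $T$ and bounded $z$, the matrix $\mathrm{Id}-zT$ is close to $(\mathrm{Id}-zH)(\mathrm{Id}-zL)$, which has determinant one.

**Lemma 2 (Structure of Short Protocols).** Let $R\ge1$, $0<\xi\le1/4$ and $m\ge(R/\xi)^C$. Any deterministic two-party protocol with at most $mR$ bits can be refined, by inserting messages, so that the following holds. With probability at least $1-C\xi$ over the refined transcript $\pi$, the matrix
$$
T=\mathbb E[U'\mid\pi]\ \mathbb E[V\mid\pi]
$$
is $\xi$-split and satisfies $\|T\|_*\le9R$.

**Lemma 3 (Approximate Eigenvectors Are Expensive).** Let $0<\theta\le1/2$, $\rho=1-\theta$, $0<\xi\le\theta^2$ and $R\ge1$. Suppose $T$ is $\xi$-split, $\|T\|\le1$ and $\|T\|_*\le9R$. If $\mathrm{Id}-T/\rho$ has $K$ singular values at most $20\xi$, then
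$$
K\log\frac\theta{80\xi}\le C\theta R.
$$

The proofs are in Appendices C and D. We will show that a successful GCCA protocol exposes $K$ approximate eigenvectors of $T^\top$, with $\theta$ of order $\sqrt\Delta$. The lemmas then force it to use $\Omega(mK\theta^{-1}\log(1/\xi))$ bits.

## V. Conclusion

Federated linear MAX-VAR GCCA can be solved to any accuracy at the accelerated rate under coarse two-way quantization. In the regime of Theorem 2 and for a fixed number of views, no protocol improves on the resulting bit count by more than a constant factor. The optimal dependence on $I$ and $\tau_0$ remains open, as does the complexity for smaller $J$. The deep GCCA results of [1] are not addressed here.

## Appendix A: Proof of Lemma 1

Let $A=P/\beta$. Its top $K$ eigenvalues lie in $[1+\Delta,\chi/2]$ and the others in $[0,1]$. Fix $v\in\mathbb R^K$ and put
$$
z_t=Z_tv,\qquad\mu_t=\max_{0\le l\le t}\|z_l\|,\qquad\mu_{-1}=\mu_0=\|v\|.
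$$
Superscripts $(1)$ and $(2)$ denote multiplication by $U_1^\top$ and $U_2^\top$. We argue by induction on $t$, assuming that $S_0=\mathrm{Id},S_1,\dots,S_t$ are invertible. The constants in parts 1–4 do not depend on $C_1$.

*1) The noise.* Since $\eta\le1/32$, (3) gives $\|\widehat Z_lv\|\le2\mu_l$ by induction on $l$. Hence, for $l\le t$,
$$
\|D_{i,l}v\|\le2\eta\mu_t,\qquad
\|\widehat Z_tv-z_t\|,\ \ \|(\widehat M_{i,t}-P_i\widehat Z_t)v\|,\ \ \|\phi_{i,t}v\|\ \le\ 32\eta\mu_t.
\tag{4}
$$
Moreover, $W_l=AZ_l+(\nabla^4\Xi)_l$ with $\Xi_l=AD_{0,l}+\beta^{-1}\sum_{i\ge1}D_{i,l}$. The vectors $n_l=(2\Xi_{l-1}-\Xi_{l-2})v$ satisfy $\|n_l\|\le6\chi\eta\mu_t$ for $l\le t$.

Take generating functions in $w$ and set $u=1-w$. Up to degree $t$, recursion (2) reads
$$
\big(\mathrm{Id}-(1-u^2)A\big)z(w)=u\,z_0+u^4n(w).
\tag{5}
$$
For an eigenvalue $\lambda>0$ of $A$, put $s=\sqrt{1-1/\lambda}$, so that $1-(1-u^2)\lambda=\lambda(u^2-s^2)$. Partial fractions give
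$$
\frac u{\lambda(u^2-s^2)}=\sum_{j\ge0}p_j(\lambda)w^j,\qquad p_j(\lambda)=\frac{(1-s)^{-j-1}+(1+s)^{-j-1}}{2\lambda}.
$$
Each $p_j$ is a polynomial in $\lambda$, so bounds at $\lambda=0$ follow by continuity.

*2) The lower eigenspace.* For $\lambda=\cos^2\varphi$ we have $p_j=\operatorname{Re}(\zeta^{j+1})/\lambda$, where $\zeta=e^{\mathrm i\varphi}\cos\varphi$. Thus $|p_j|\le1$. Since $|\zeta-1|^2=1-\lambda$, for $j\ge4$,
$$
|(\nabla^3p)_j|\le\lambda^{(j-4)/2}(1-\lambda)^{3/2}\le Cj^{-3/2}.
$$
The noise in (5) is convolved with $\nabla^3p$. The last bound is summable and uniform in $\lambda$, so
$$
\|z_l^{(2)}\|\le\|z_0^{(2)}\|+C\chi\eta\mu_t\qquad(l\le t).
\tag{6}
$$

*3) The upper eigenspace.* Now $s\in(0,1)$. We treat $\lambda$, $s$ and $p_j$ as diagonal matrices, and write $\approx$ for equality up to a vector of norm at most $C\chi\eta\mu_t$. We have
$$
\frac{u^4}{u^2-s^2}=u^2+s^2+\frac{s^3}2\Big(\frac1{u-s}-\frac1{u+s}\Big).
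$$
Both $\sup_ss^3(1-s)^j$ and $\sup_ss^3(1+s)^{-j}$ are at most $C(1+j)^{-3}$. For $l\le t$, (5) therefore gives
$$
z_l^{(1)}\approx p_lz_0^{(1)}+\frac{s^3}{2\lambda}\sum_{j=0}^l(1-s)^{j-l-1}n_j^{(1)}\approx p_lz_0^{(1)}+(1-s)^{-l-1}g,
$$
where $g=\frac{s^3}{2\lambda}\sum_{j=0}^t(1-s)^jn_j^{(1)}\approx0$. The second step adds the terms with $l<j\le t$, whose exponents are nonnegative. Since $(1-s)^{-l-1}=2\lambda p_l-(1+s)^{-l-1}$,
$$
z_l^{(1)}\approx p_l\big(z_0^{(1)}+2\lambda g\big)\qquad\text{for all }l\le t.
$$

Write $\lambda=\cosh^2\psi$, so that $\psi\ge\sqrt\Delta/2$. Then $p_l=\cosh^{l-1}(\psi)\cosh((l+1)\psi)$. This increases with $l$, and $p_t\ge\gamma_t:=\cosh(t\sqrt\Delta/2)$. Consequently,
$$
\|z_l^{(1)}\|\le\|z_t^{(1)}\|+C\chi\eta\mu_t,\qquad\|z_0^{(1)}\|\le\|z_t^{(1)}\|/\gamma_t+C\chi\eta\mu_t.
\tag{7}
$$

*4) Contraction.* We have $\|z_0^{(2)}\|\le\tau\|z_0^{(1)}\|$ and $(1+\tau)\eta\le2\chi^{-C_1}\min\{\tau,1\}$. For large $C_1$, (6) and (7) give
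$$
\mu_t\le2\Big(1+\frac\tau{\gamma_t}\Big)\|z_t^{(1)}\|,\qquad
\|z_t^{(2)}\|\le\frac\tau{\gamma_t}\|z_t^{(1)}\|+C(1+\tau)\chi\eta\mu_t.
\tag{8}
$$
Together with (4), this yields
$$
\|U_1^\top\widehat Z_tv\|\ge\tfrac12\|z_t^{(1)}\|\ge\frac{\mu_t}{4(1+\tau)}.
\tag{9}
$$
Thus $S_{t+1}$ is invertible, which closes the induction.

At $t=N$ we have $\gamma_N\ge8(1+\tau)$. Then (4) and (8) give $\|U_2^\top\widehat Z_Nv\|\le\frac14\min\{\tau,1\}\|z_N^{(1)}\|$. Comparing with (9) for all $v$ proves $\tan(F_{0,N+1})\le\min\{\tau,1\}/2$.

*5) Bit count.* Take $v$ with $\|S_tv\|=1$. By (9), $\mu_{t-1}\le4(1+\tau)$; for $t=0$ this is immediate. By (2) and (4), $\mu_t\le C\chi\mu_{t-1}$. Hence every matrix $Y_{i,t}S_t^{-1}$, $F_{i,t}$ and $\Theta_t$ has norm at most $C\chi(1+\tau)$. Fact 1 gives the cost of the first stage. It also bounds the cost of $\Theta_t$ in later stages by $O(K^2\log(\chi/\tau))$.

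In every stage, (4) implies
$$
\|P_iF_{0,t}-F_{i,t}\|\le128(1+\tau)\eta\le\min\{\tau,1\}\qquad(1\le t\le N+1).
$$
In a later stage, this norm is therefore at most $2\tau$ for all $t$, including the inherited value at $t=0$.

In such a stage $\eta\le\tau<1$. Put $Y=Y_{0,t}S_t^{-1}$ and $F=F_{0,t}$. By (4) and (6), both $\|U_2^\top Y\|$ and $\|U_2^\top F\|$ are at most $\chi^C\tau$. Since $\|U_1U_1^\top-FF^\top\|=\|U_2^\top F\|$,
$$
\|Y-F\Theta_t\|\le\|U_2^\top Y\|+\|U_2^\top F\|\,\|Y\|+\eta\le\chi^C\tau.
$$
The matrix compressed by node $i$ equals
$$
P_iR_{0,t}+(P_iF_{0,t}-F_{i,t})\Theta_t+\phi_{i,t}S_t^{-1},
$$
so its norm is also at most $\chi^C\tau$. As $\eta=\chi^{-C_1}\tau$, Fact 1 bounds each of these messages by $O(JK\log\chi)$ bits. ∎

*Inexact local solutions.* Suppose node $i$ computes $P_i\widehat Z_t$ with an error $e_t$ satisfying $\|e_tS_t^{-1}\|\le\eta/(N+1)^4$. Then $e=\nabla^4e'$, where $e'_t=\sum_{l\le t}\binom{t-l+3}3e_l$ and $\|e'_tv\|\le2\eta\mu_t$. Adding $e'$ to $D_i$ in the identity for $\widehat M_{i,t}$ in (3) at most doubles the bounds in (4). Lemma 1 and Theorem 1 therefore still hold.

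## Appendix B: Proof of Theorem 2 and Corollary 2

### A. A Hard Linear System

Let $0<\theta\le1/2$, $\rho=1-\theta$ and $\alpha=\sqrt{1-\rho^2}$. Let $X,Y\in\mathbb R^{m\times K}$ be the unique solution of
$$
X=\alpha E+\rho U'Y,\qquad Y=VX.
\tag{10}
$$
Put $\Psi=E^\top UY$. Since $E^\top U'=0$, we have $X^\top X=\alpha^2\mathrm{Id}+\rho^2(X^\top X-\Psi^\top\Psi)$. It follows that
$$
X^\top X=\mathrm{Id}-\frac{\rho^2}{\alpha^2}\Psi^\top\Psi,\qquad U'^\top X=\rho Y-\rho U^\top E\Psi.
\tag{11}
$$
In particular, $\|X\|=\|Y\|\le1$.

**Proposition 1.** There is a universal $\xi_0>0$ with the following property. Let $0<\xi\le\min\{\theta^2,\xi_0\}$ and $m\ge(K/\xi)^C$. Suppose the transcript of a deterministic two-party protocol determines $\widehat X,\widehat Y$ such that $\|\widehat X-X\|\le\xi$ and $\|\widehat Y-Y\|\le\xi$ with probability at least $\sqrt\xi$. Then the protocol uses at least $c\,mK\theta^{-1}\log(1/\xi)$ bits.

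*Proof.* We first show that $\|\Psi\|\le\xi$ with probability at least $1-\xi$. The matrix $W=UV$ is Haar distributed, and $\Psi=E^\top WX$. Let $k=\lceil\theta^{-1}\log(2/\xi)\rceil$, and let $\Pi$ project onto the span of the columns of $E,WE,\dots,W^{k-1}E$. Iterating (10) $k$ times gives $\|(\mathrm{Id}-\Pi)X\|\le\rho^k\le\xi/2$.

Build an orthonormal basis $q_1,\dots,q_{kK}$ of that span as follows. Start with the columns of $E$, and obtain $q_{K+j}$ by orthonormalizing $Wq_j$ against the preceding vectors. Each $q_j$ is determined by $Wq_1,\dots,Wq_{j-1}$. Given these, $Wq_j$ is uniform on the unit sphere of a subspace of dimension at least $m/2$, so the construction almost surely does not break down. Hence $\mathbb E\|E^\top W\Pi\|_F^2\le2kK^2/m$. By Markov's inequality, $\|E^\top W\Pi\|\le\xi/2$ with probability at least $1-\xi$, which proves the claim.

On this event, (11) and $\alpha^2\ge\theta$ give $\sigma_K(X)\ge3/4$ and $\|U'^\top X-\rho Y\|\le\xi$.

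Append two bits to the protocol. Alice and Bob announce, respectively, whether
$$
\|U'^\top\widehat X-\rho\widehat Y\|\le3\xi\qquad\text{and}\qquad\|V^\top\widehat Y-\widehat X\|\le2\xi.
\tag{12}
$$
With probability at least $\sqrt\xi-\xi$, both answers are yes and $\sigma_K(\widehat X)\ge1/2$.

Set $R=c_1K\theta^{-1}\log(1/\xi)$ for a small constant $c_1$. If $\xi_0$ is small enough, then $1\le R\le K/\xi$. Suppose the extended protocol uses at most $mR$ bits, and refine it by Lemma 2. Since $\sqrt\xi>C\xi$, some refined transcript of positive probability satisfies the conclusion of that lemma, contains both yes answers, and has $\sigma_K(\widehat X)\ge1/2$.

By convexity, (12) also holds with $U'$ and $V$ replaced by their conditional means given this transcript. These means have norm at most one, so $\|T\|\le1$ and $\|T^\top\widehat X-\rho\widehat X\|\le5\xi$. Thus $\mathrm{Id}-T/\rho$ has $K$ singular values at most $20\xi$. Since $\theta\ge\sqrt\xi$ and $\xi_0$ is small, Lemma 3 gives
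$$
\tfrac14K\log(1/\xi)\le K\log\frac\theta{80\xi}\le C\theta R=Cc_1K\log(1/\xi).
$$
This is false for small $c_1$. The original protocol therefore uses more than $mR-2$ bits. ∎

### B. Embedding in GCCA

Set $\theta=9\sqrt\Delta\le1/2$ and $m=\lfloor(J-K)/2\rfloor$. Write vectors as $(v,x,y)\in\mathbb R^K\times\mathbb R^m\times\mathbb R^m$. If one coordinate is left over, make it zero in every view. This only adds a zero eigenvalue to $P$.

Given $F_a,F_b\in\mathbb R^{m\times K}$, let $X',Y'$ solve
$$
X'=F_a+\rho U'Y',\qquad Y'=F_b+VX',
\tag{13}
$$
and assume $\|X'\|,\|Y'\|\le1$. Then $\|F_a\|,\|F_b\|\le2$. Define
$$
M_a=[\,-F_a,\ \mathrm{Id},\ -\rho U'\,],\qquad M_b=[\,-F_b,\ -V,\ \mathrm{Id}\,].
$$
Give $\lceil I/2\rceil$ nodes a basis of $\ker M_a$ as their view, and the other nodes a basis of $\ker M_b$. The kernels intersect in $\{(v,X'v,Y'v)\}$, so $\lambda_1=\dots=\lambda_K=I$.

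*The gap.* For $z=(0,x,y)$, put $e_a=\|M_az\|$ and $e_b=\|M_bz\|$. Then $\|x\|\le e_a+\rho\|y\|$ and $\|y\|\le e_b+\|x\|$. Hence $\theta\max\{\|x\|,\|y\|\}\le e_a+e_b$, and
$$
e_a^2+e_b^2\ge\theta^2\|z\|^2/4.
\tag{14}
$$
Since $\|M_a\|^2\le6$, the squared distance from $z$ to $\ker M_a$ is at least $e_a^2/6$, and likewise for $M_b$. Each group has at least $I/3$ nodes. Therefore
$$
I\|z\|^2-z^\top Pz\ge\frac{I\theta^2}{72}\|z\|^2\ge I\Delta\|z\|^2
$$
on a subspace of codimension $K$. This gives $\lambda_{K+1}\le(1-\Delta)I\le\beta$.

*The initialization.* Let $G^{(0)}$ consist of the first $K$ coordinate vectors. Then $\tan(G^{(0)})$ is the norm of $X'$ stacked on $Y'$, which is at most $\sqrt2$. The instance thus satisfies the promise of Theorem 2.

*Decoding.* Suppose $\operatorname{dist}(G)\le\varepsilon$. Every unit vector in the range of $G$, with blocks $(v,x,y)$, satisfies
$$
\|x-X'v\|,\ \|y-Y'v\|\le\sqrt2\,\varepsilon,\qquad\|v\|\ge\frac{1-\varepsilon}{\sqrt3}-\varepsilon\ge0.4.
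$$
If $G_v,G_x,G_y$ are the row blocks of $G$, then $G_xG_v^{-1}$ and $G_yG_v^{-1}$ are within $4\varepsilon$ of $X'$ and $Y'$.

Alice and Bob can each simulate one group of nodes. Both can simulate the server from the uplink bits and public coins. A GCCA protocol with uplink cost $D$ therefore solves (13) to accuracy $4\varepsilon$, with probability at least $2/3$, using $D$ bits.

### C. Iterative Refinement

Suppose public matrices $\widehat X,\widehat Y$ are within $\omega$ of the solution of (10). Initially, take $\widehat X=\widehat Y=0$ and $\omega=1$. Alice and Bob locally form
$$
F_a=(\alpha E+\rho U'\widehat Y-\widehat X)/\omega,\qquad F_b=(V\widehat X-\widehat Y)/\omega.
$$
The solution of (13) is then $X'=(X-\widehat X)/\omega$ and $Y'=(Y-\widehat Y)/\omega$, both of norm at most one. One successful call reduces the error bound from $\omega$ to $4\varepsilon\omega$.

Make $k$ calls with independent coins, where $k$ is the least integer with $\xi:=(4\varepsilon)^k\le\min\{\theta^2,\xi_0\}$. Cut each call off at $D$ bits, in case an earlier failure has broken the promise. All calls succeed with probability at least $(2/3)^k\ge\sqrt\xi$. Fix the coins so that this still holds for random $U,V$.

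Since $\xi\ge c\varepsilon\Delta$, the hypothesis on $J$ gives $m\ge(K/\xi)^C$ for large $C_\star$. Proposition 1 yields
$$
kD\ge c\,\frac{mK}\theta\,k\log\frac1{4\varepsilon}.
$$
Dividing by $k$ proves Theorem 2. ∎

For Corollary 2, take $K=1$, $\theta=4/\sqrt\kappa$ and $m=\lfloor d/2\rfloor$. Use the quadratics $\|x-F_a-\rho U'y\|^2$ and $\|y-F_b-Vx\|^2$, adding the square of any leftover coordinate to the first. By (14), the quadratic part of their sum has eigenvalues in $[\theta^2/4,4]$, so the condition number is at most $\kappa$. The minimizer solves (13) and has norm at most $\sqrt2$. Each successful call thus has error at most $4\varepsilon$, and the same refinement argument applies. ∎

## Appendix C: Proof of Lemma 2

Set
$$
\delta=\frac{\xi^2}{\sqrt R},\qquad n=\Big\lceil\frac R{\xi\delta^2}\Big\rceil,\qquad\nu=\frac{\xi^8}{(nR)^3},\qquad\ell=\lceil\log_2(3m)\rceil.
$$
The hypothesis on $m$ ensures $\nu\xi m\ge24R\ell$.

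### A. Conditional Means Are Small

Write a standard Gaussian $m\times m$ matrix in polar form as $U\Sigma$. The factors are independent, $U$ is Haar distributed, and $\mathbb E\Sigma=h\,\mathrm{Id}$ for a scalar $h$. Since $\mathbb E\operatorname{Tr}\Sigma^2=m^2$ and $\mathbb E\operatorname{Tr}\Sigma^4\le3m^3$, Hölder's inequality gives $h^2\ge m/3$. By Jensen's inequality, for every matrix $Z$,
$$
\mathbb Ee^{\langle U,Z\rangle}\le\mathbb Ee^{\langle U\Sigma,Z\rangle/h}\le e^{3\|Z\|_F^2/(2m)}.
$$

Let $\bar U,\bar V$ be the conditional means given an event of probability $p$. Independence and Jensen's inequality give
$$
p\,e^{\langle\bar U,Z\rangle+\langle\bar V,Z'\rangle}\le e^{3(\|Z\|_F^2+\|Z'\|_F^2)/(2m)}.
$$
Choosing $(Z,Z')=\frac m3(\bar U,\bar V)$ yields the standard level-one inequality
$$
\|\bar U\|_F^2+\|\bar V\|_F^2\le\frac6m\log\frac1p.
\tag{15}
$$

### B. Cleanup Messages

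This step is a finite-precision version of the device in [19]. Given any partial transcript, $U$ and $V$ are independent. A message from one party leaves the conditional law of the other party's matrix unchanged.

After each original bit of Alice, repeat the following while some $Z$ with $\|Z\|_F=1$ has $\operatorname{Var}(\langle U,Z\rangle\mid\text{transcript})>\nu$. Choose such a $Z$ as a function of the transcript. Partition $[-\sqrt m,\sqrt m]$ into at most $3m$ intervals of length at most $\sqrt\nu$. Alice uses $\ell$ bits to announce the interval containing $\langle U,Z\rangle$. Bob acts in the same way after each of his bits.

After such a message the variance in direction $Z$ is at most $\nu/4$. The message therefore raises $\|\bar U\|_F^2+\|\bar V\|_F^2$ by at least $\nu/2$ in conditional expectation. This quantity is a submartingale bounded by $2m$, so the cleanup terminates almost surely. If $R_*$ is its final expectation, the expected number of cleanup messages is at most $2R_*/\nu$.

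The entropy of the transcript is at most its expected length. Averaging (15) gives
$$
R_*\le\frac6m\Big(mR+\frac{2\ell R_*}\nu\Big)\le6R+\frac{R_*}2,
$$
so $R_*\le12R$. The expected number of cleanup bits is at most $24R\ell/\nu\le\xi m$.

With probability at least $1-\xi$, the transcript thus has at most $2mR$ bits. Among such transcripts, those of probability below $\xi2^{-2mR}$ have total mass at most $\xi$. By (15), with probability at least $1-2\xi$,
$$
\|T\|_*\le\|\bar U\|_F\|\bar V\|_F\le\frac3m\Big(2mR+\log\frac1\xi\Big)\le9R.
$$

### C. Epochs

Call an original bit together with its cleanup a *step*. After every step, each linear functional of $U'$ or $V$ with a unit Frobenius-norm coefficient has conditional variance at most $\nu$. The same holds initially, since $1/m\le\nu$.

The conditional means of $U'$ and $V$ are martingales that start at zero and have spectral norm at most one. Only the speaker's mean changes in a step, so their tensor product is also a martingale.

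End an *epoch* as soon as either mean has moved by more than $\delta$ in Frobenius norm since the epoch began, or when the protocol ends. Later epochs are then empty. Let $A_l,B_l$ be the means of $U',V$ after epoch $l$, and let $a_l,b_l$ be their increments. Write $\mathbb E_l$ for expectation given the transcript after epoch $l$. We have:

- **(P1)** $\mathbb E_{l-1}a_l=\mathbb E_{l-1}b_l=0$ and $\mathbb E_{l-1}[a_l\otimes b_l]=0$.
- **(P2)** $\sum_l\mathbb E(\|a_l\|_F^2+\|b_l\|_F^2)\le12R$.
- **(P3)** $\mathbb E_{l-1}\langle a_l,Z\rangle^2$ and $\mathbb E_{l-1}\langle b_l,Z\rangle^2$ are at most $\nu\|Z\|_F^2$, for every $Z$ known after epoch $l-1$.
- **(P4)** $\min\{\|a_l\|_F,\|b_l\|_F\}\le\delta$.

The first three follow from optional stopping and part B. For (P4), both displacements are at most $\delta$ before the last step of the epoch, and that step changes only one of them.

By (P2), the protocol ends within $n$ epochs except with probability at most $12R/(n\delta^2)\le12\xi$. In that case $T=A_nB_n$.

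### D. The Nilpotent Decomposition

Start with $L_0=H_0=\Pi_0=0$ and define
$$
\begin{aligned}
L_l&=L_{l-1}+(\mathrm{Id}-\Pi_{l-1})\,a_lB_{l-1}\,\Pi_{l-1},\\
H_l&=H_{l-1}+\Pi_{l-1}\,A_{l-1}b_l\,(\mathrm{Id}-\Pi_{l-1}).
\end{aligned}
$$
Here $\Pi_l$ is the orthogonal projector onto the span of the range of $\Pi_{l-1}$ and all left and right singular vectors of $A_l,B_l,L_l,H_l$ with singular value above $\delta$.

The ranges of the $\Pi_l$ are nested. In the resulting orthogonal decomposition of $\mathbb R^m$, $L_n$ is strictly block lower triangular and $H_n$ is strictly block upper triangular. Both are therefore nilpotent.

By (P1) and (P2), each of $A_l,B_l,L_l,H_l$ has expected squared Frobenius norm at most $12R$. Hence $\mathbb E\operatorname{rank}\Pi_l\le CnR/\delta^2$ for $l\le n$.

Below, unindexed $A,B,L,H,\Pi$ refer to epoch $l-1$, and $a,b$ to epoch $l$.

*The error $A_nB_n-L_n-H_n$.* Its $l$th increment is
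$$
\big[aB(\mathrm{Id}-\Pi)+(\mathrm{Id}-\Pi)Ab+ab\big]+\big[\Pi aB\Pi+\Pi Ab\Pi\big].
$$
The first bracket is a martingale difference by (P1). By the choice of $\Pi$ and by (P4), its Frobenius norm is at most $2\delta(\|a\|_F+\|b\|_F)$. The sum of these brackets has second moment at most $C\delta^2R=C\xi^4$.

For the second bracket, apply (P3) entrywise, using an orthonormal basis of the range of $\Pi$:
$$
\mathbb E_{l-1}\|\Pi aB\|_F^2\le\nu\operatorname{rank}(\Pi)\|B\|_F^2,\qquad
\mathbb E_{l-1}\|Ab\Pi\|_F^2\le\nu\operatorname{rank}(\Pi)\|A\|_F^2.
$$
By Jensen's inequality and Cauchy–Schwarz, the expected Frobenius norms of the second brackets sum to at most
$$
Cn\sqrt{\nu\cdot\frac{nR}{\delta^2}\cdot R}=C\xi^2.
$$
Thus $\mathbb E\|A_nB_n-L_n-H_n\|_F\le C\xi^2$.

*The product $H_nL_n$.* Its $l$th increment is
$$
H(\mathrm{Id}-\Pi)aB\Pi+\Pi Ab(\mathrm{Id}-\Pi)L+\Pi Ab(\mathrm{Id}-\Pi)aB\Pi.
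\tag{16}
$$
This is a martingale difference by (P1). We have $\|H(\mathrm{Id}-\Pi)\|\le\delta$ and $\|(\mathrm{Id}-\Pi)L\|\le\delta$. With (P4), the Frobenius norm of (16) is at most $2\delta(\|a\|_F+\|b\|_F)$. Hence $\mathbb E\|H_nL_n\|_F^2\le C\xi^4$.

*The trace.* The traces of the first two terms in (16) are linear functionals of $a$ and $b$, with coefficient norms at most $\|H\|_F$ and $\|L\|_F$. The trace of the third is at most $\|a\|_F\|b\|_F$ in absolute value. By (P1)–(P4),
$$
\mathbb E\big(\operatorname{Tr}(H_nL_n)\big)^2\le C(n\nu R+\delta^2R)\le C\xi^4.
$$

The three errors in Definition 1 thus have total expectation at most $C\xi^2$. By Markov's inequality, $A_nB_n$ is $\xi$-split except with probability $C\xi$. A union bound with the events in parts B and C completes the proof. ∎

## Appendix D: Proof of Lemma 3

Let $T$ be $m\times m$, and let $L,H$ be as in Definition 1. Put
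$$
M(z)=(\mathrm{Id}-zH)(\mathrm{Id}-zL)=\mathrm{Id}-z(L+H)+z^2HL.
$$
Then $\det M(z)=1$, and $\|M(z)-(\mathrm{Id}-zT)\|_F\le\max\{z,z^2\}\xi$ for $z>0$. Define
$$
Q=(\mathrm{Id}-\rho T)^{-1},\qquad Q'=M(\rho)^{-1},\qquad\Phi=(\mathrm{Id}-T/\rho)Q,\qquad\Phi'=M(1/\rho)Q'.
$$
Since $\xi\le\theta^2\le\theta/2$, we have $\|Q\|\le1/\theta$, $\|Q'\|\le2/\theta$ and $\|Q'-Q\|_F\le2\xi/\theta^2\le2$.

*1) A lower bound on $\|\Phi'\|_F$.* The matrix $M(1/\rho)$ has $K$ singular values at most $24\xi$. Hence $\Phi'$ has $K$ singular values at most $48\xi/\theta$. Since $\det\Phi'=1$, we have $\sum_j\log\sigma_j(\Phi')^2=0$. Applying $\log x\le x-1$ to the other $m-K$ terms gives
$$
2K\log\frac\theta{48\xi}-K\le\|\Phi'\|_F^2-m.
\tag{17}
$$

*2) An upper bound on $\|\Phi\|_F$.* Let $\sigma=\sigma_j(T)\le1$. There is a subspace of codimension $j-1$ on which $\|Tx\|\le\sigma\|x\|$. For $x$ in this subspace, put $y=(\mathrm{Id}-\rho T)x$. Then $\rho\Phi y=\rho x-Tx$ and $\|y\|\le(1+\sigma)\|x\|$. Expanding the squares gives the classical identity for Möbius transforms of contractions, and with it a lower bound:
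$$
\|y\|^2-\rho^2\|\Phi y\|^2=(1-\rho^2)\big(\|x\|^2-\|Tx\|^2\big)\ge(1-\rho^2)\frac{1-\sigma}{1+\sigma}\|y\|^2.
$$
The vectors $y$ also fill a subspace of codimension $j-1$, and $\frac{1-\sigma}{1+\sigma}\ge1-2\sigma$. By the min-max principle,
$$
\sigma_j(\Phi)^2\le1+\frac{2(1-\rho^2)}{\rho^2}\sigma_j(T)\le1+16\theta\sigma_j(T).
$$
Summing over $j$ gives
$$
\|\Phi\|_F^2-m\le144\,\theta R.
\tag{18}
$$

*3) Comparison.* Let $\vartheta=1/\rho-\rho\le4\theta$ and $T'=L+H-(\rho+1/\rho)HL$. Then $\Phi=\mathrm{Id}-\vartheta TQ$ and $\Phi'=\mathrm{Id}-\vartheta T'Q'$. Thus $\Phi'=\Phi-\vartheta\Gamma$, where
$$
\Gamma=(T'-T)+(T'-T)(Q-\mathrm{Id})+T'(Q'-Q).
$$

Definition 1 gives $\|T'-T\|_F\le3\xi$. It also gives $|\operatorname{Tr}T'|\le3\xi$, because nilpotent matrices have trace zero. Further, $|\operatorname{Tr}T|\le9R$ and $\|T\|_F^2\le9R$, so
$$
\|Q-\mathrm{Id}\|_F\le\|TQ\|_F\le3\sqrt R/\theta.
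$$
These bounds imply $|\operatorname{Tr}\Gamma|\le CR$ and
$$
\|\Gamma\|_F\le3\xi\|Q\|+\|T'\|\,\|Q'-Q\|_F\le C.
$$
Consequently,
$$
\|\Phi'\|_F^2-\|\Phi\|_F^2=-2\vartheta\operatorname{Tr}\Gamma+2\vartheta^2\langle TQ,\Gamma\rangle+\vartheta^2\|\Gamma\|_F^2\le C\theta R.
$$
Combining this with (17) and (18), and using $48\sqrt e<80$, proves the lemma. ∎
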